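\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\top}
\newcommand{\lam}{\lambda}
\newcommand{\ep}{\epsilon}
\newcommand{\Dt}{\Delta}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\res}{\mathrm{res}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\begin{document}

\title{The iteration complexity of linear programming\\ using diagonal linear networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A diagonal linear network can be trained to solve a linear program: the constraints serve as data, and the cost enters only through the initialization. We determine how many gradient steps this takes. For accuracy $\ep$, and up to logarithmic factors, the answer is $\ep^{-3}$ for constant or decreasing stepsizes, and $\ep^{-2}$ for the best stepsizes that keep the weights positive. A geometric warm-up attains the second rate. The upper bounds need neither strict feasibility nor a rank condition, and the lower bounds hold on $2\times2$ optimal transport problems. We then show that for optimal transport the $\ep^{-2}$ barrier is caused by full batches. Training the same network on one constraint at a time, with stepsizes at the edge of stability, takes $\widetilde O(\ep^{-3/2})$ passes. This is a row and column scaling method without momentum, and it is polynomially faster in the worst case than the Sinkhorn algorithm. The exponent $3/2$ is also tight.
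\end{abstract}

\section{Introduction}

When a training problem has many exact solutions, the optimization algorithm decides which one is returned. Diagonal linear networks (DLNs) are the standard model in which this implicit bias can be computed. Gradient flow on a DLN is a mirror flow, and from a small initialization it selects a solution of nearly minimal $\ell_1$-norm \cite{woodworth,amid,li}.

Wang, Ghosal and Mazumder \cite{wgm} turned this bias into a method for the linear program (LP)
\begin{equation}\label{lp}
\OPT:=\min_x~c^\T x\quad{\rm s.t.}~~Ax=b,~x\ge0,
\end{equation}
with $A\in\R^{m\times n}$ and $c>0$. They write $x=u\circ u$, initialize at $u_i=\exp(-c_i/(2\lam))$, and run gradient descent (GD) on the squared residual of the constraints. They prove that a small constant stepsize gives linear convergence, and that the limit solves an entropy-regularized LP whose cost is perturbed by the discretization. They also observe that for optimal transport the method resembles the Sinkhorn algorithm.

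These results leave the efficiency of the method open. Accuracy $\ep$ calls for $\lam\lesssim\ep$, while the contraction rate proved in \cite{wgm} is exponentially small in $1/\lam$. There is also a difficulty that ordinary solvers do not face. The algorithm never sees $c$ after the initialization, so it cannot correct an error in the cost. Long steps fit the constraints sooner, but they permanently change the program being solved. This leads to the following question.
\begin{itemize}
\item How many gradient steps does a DLN need to solve an LP, which stepsizes are best, and can it outperform the Sinkhorn algorithm?
\end{itemize}

\subsection*{Our contributions}

$\bullet$ We prove that GD solves \eqref{lp} to accuracy $\ep$ in $\widetilde O(R^2\ep^{-3})$ iterations with a constant stepsize, and in $\widetilde O(R^2\ep^{-2})$ iterations with geometrically increasing stepsizes (Theorem~\ref{thm:upper}). Here $R$ bounds a dual solution of the normalized program. For optimal transport, $R=3$.

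\noindent
$\bullet$ We prove that both powers of $\ep$ are optimal (Theorem~\ref{thm:lower}). No stepsizes that keep the weights positive improve on $\ep^{-2}$, even if they are chosen with knowledge of the solution. No nonincreasing schedule improves on $\ep^{-3}$. Thus warm-up is necessary, and it saves a factor of about $1/\ep$.

\noindent
$\bullet$ For optimal transport, we show that gradient steps on one constraint at a time break this barrier. An explicit stepsize rule solves the regularized problem at the rate $(\lam N)^{-2}$ in the number $N$ of sweeps, and the transport problem in $\widetilde O(\ep^{-3/2})$ sweeps (Theorem~\ref{thm:fast}). The corresponding bounds for the Sinkhorn algorithm are $(\lam N)^{-1}$ and $\widetilde O(\ep^{-2})$. Both exponents of $\ep$ are attained (Theorem~\ref{thm:tight}). To our knowledge, this is the first global polynomial speedup proved for an overrelaxed Sinkhorn iteration.

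\medskip
Throughout, $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ hide universal constants, and $\widetilde O(\cdot)$ also hides logarithmic factors. Two examples are central.

\begin{example}
(Basis pursuit) Minimizing $\|\beta\|_1$ subject to $Z\beta=b$ is the case $A=[Z,-Z]$, $c=1_n$ of \eqref{lp}. The initialization is then uniform, and the network is the familiar one in which $\beta$ is a difference of two squares. Our upper bounds apply without any restricted isometry condition on $Z$.
\end{example}

\begin{example}\label{ex:ot}
(Optimal transport) Let $p,q\in\R^d$ be probability vectors with smallest entry $\mu>0$. After an affine change of the costs, let $C\in[1,2]^{d\times d}$. Write $X_{i\cdot}$ and $X_{\cdot j}$ for row and column sums. We state the transport problem as
\begin{equation}\label{ot}
\min_{X\ge0}~\langle C,X\rangle\quad{\rm s.t.}~~\frac{X_{i\cdot}-p_i}{\sqrt{p_i}}=0,\quad\frac{X_{\cdot j}-q_j}{\sqrt{q_j}}=0\qquad(i,j\in[d]).
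\end{equation}
For uniform marginals the denominators only rescale the stepsize. With $\rho_i:=X_{i\cdot}/p_i$ and $\sigma_j:=X_{\cdot j}/q_j$, the $(i,j)$ entry of $A^\T(Ax-b)$ is $\rho_i+\sigma_j-2$. Let
\[
\res(X):=\|X1_d-p\|_1+\|X^\T1_d-q\|_1 .
\]
We call $X\ge0$ an \emph{$\ep$-plan} if $\langle C,X\rangle\le\OPT+\ep$ and $\res(X)\le\ep$. In $O(d^2)$ operations, $X$ can be rounded to a feasible plan at $\ell_1$-distance at most $2\res(X)$ \cite[Lemma 7]{awr}. Our bounds depend on $\mu$ only logarithmically, and mixing $p,q$ with the uniform distribution gives $\mu\ge\ep/d$ at a cost of $O(\ep)$.
\end{example}

\begin{remark}\label{rem:norm}
(Normalization) Given an upper bound on $\OPT$, multiplying $c$, $A$ and $b$ by three positive scalars puts any feasible program \eqref{lp} in a form where $c\ge1_n$, $\OPT\le2$, and the columns of $A$ have norm at most one. Costs of arbitrary sign can be handled by the reduction in \cite[Remark 1.1]{wgm}.
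\end{remark}

\subsection*{Related Works}

For gradient flow on DLNs, both the approximation error and the trajectory at small initialization are well understood \cite{woodworth,wind,pesme}. The effect of a finite stepsize is studied in \cite{nacson,even,wgm}. Even et al.\ \cite{even} describe GD as mirror descent with a drifting potential and estimate the total drift. Our Lemma~\ref{lem:decrease} and Corollary~\ref{cor:limit} are LP counterparts of their estimates. Their linear rate, like that of \cite{wgm}, deteriorates with the square of the initialization. Va\v{s}kevi\v{c}ius et al.\ \cite{vkr} use increasing stepsizes to speed up sparse recovery under restricted isometry. Malitsky and Posch \cite{malitsky} prove explicit rates for entropic mirror descent on linear systems, where the cost does not drift. These works do not determine the complexity of solving \eqref{lp} by GD.

The Sinkhorn algorithm \cite{cuturi} finds an $\ep$-plan in $\widetilde O(\ep^{-2})$ sweeps \cite{dgk}, improving the earlier bound of \cite{awr}. Overrelaxation goes back to the theory of linear systems \cite{young}. Thibault et al.\ \cite{thibault} and Lehmann et al.\ \cite{lehmann} apply it to the Sinkhorn algorithm, and prove global convergence and a faster local rate. From \cite{thibault} we take the idea of limiting the overshoot so that the dual objective stays monotone. Methods with auxiliary sequences can be faster than ours. These include accelerated dual methods \cite{dgk,guminov} and the $\widetilde O(1/\ep)$-iteration algorithm of \cite{jst}. Network flow algorithms run in almost linear time \cite{chen}. Our subject is what plain gradient steps can achieve.

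\section{Reparametrized gradient descent}

The method of \cite{wgm} minimizes $f(u):=\frac12\|A(u\circ u)-b\|_2^2$ as follows.

\begin{algorithm}[h!]
\caption{Gradient descent on a DLN}\label{alg1}
\begin{itemize}
\item Choose $\lam>0$ and set $u^0=\exp(-c/(2\lam))$.
\item For $k\ge0$, let $x^k=u^k\circ u^k$ and $r^k=Ax^k-b$, choose $\eta_k>0$, and set
\[
u^{k+1}=u^k-\eta_k\nabla f(u^k)=u^k\circ(1_n-h^k),\qquad h^k:=2\eta_kA^\T r^k .
\]
\end{itemize}
\end{algorithm}

\begin{assumption}\label{ass}
We have $c\ge1_n$ and $\OPT\le2$, and some dual optimal solution satisfies $\|y^*\|_2\le R$, where $R\ge1$. In addition, one of the following holds.

(1) Every column of $A$ has Euclidean norm at most one. We set $\Lambda:=\log(en)$.

(2) The program is \eqref{ot}. We set $\Lambda:=\log(e/\mu^2)$ and $R:=3$.
\end{assumption}

The value of $R$ in case (2) is justified by Lemma~\ref{lem:otdual}. In both cases $\Lambda\ge\log(en)$. We call $x\ge0$ an \emph{$\ep$-solution} if
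\[
c^\T x\le\OPT+\ep\qquad\text{and}\qquad R\|Ax-b\|_2\le\ep .
\]
By weak duality, this implies $|c^\T x-\OPT|\le\ep$. By the Cauchy--Schwarz inequality, an $\ep$-solution of \eqref{ot} is an $\ep$-plan.

\subsection{A dual viewpoint}

Define the entropy, its divergence and the regularized cost by
\[
\Psi(x):=\sum_i(x_i\log x_i-x_i),\quad \KL(z,x):=\sum_i\Big(z_i\log\frac{z_i}{x_i}-z_i+x_i\Big),\quad J(x):=c^\T x+\lam\Psi(x).
\]
While the iterates are positive, let
\[
\tau_k:=4\lam\eta_k,\qquad y^k:=-\sum_{j<k}\tau_jr^j,\qquad w^k:=-2\lam\sum_{j<k}\big(h^j+\log(1_n-h^j)\big)\ge0 .
\]
Taking logarithms in Algorithm~\ref{alg1} gives $\lam\log x^k=A^\T y^k-c-w^k$. So $y^k$ is a dual iterate for the cost $c+w^k$, and $w^k$ is the accumulated discretization error. For every feasible $z$,
\begin{equation}\label{identity}
\lam\KL(z,x^k)+J(x^k)-J(z)=(c+\lam\log x^k)^\T(x^k-z)=(y^k)^\T r^k+(w^k)^\T(z-x^k).
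\end{equation}
Fix an optimal solution $x^*$ and let $\Phi_k:=\lam\KL(x^*,x^k)$. By \eqref{identity} and Lemma~\ref{lem:entropy},
\begin{equation}\label{gap}
\Phi_k+c^\T x^k-\OPT\le(y^k)^\T r^k+(w^k)^\T x^*+\lam\Lambda\max\{1,\|x^k\|_1\}.
\end{equation}

\begin{lemma}\label{lem:decrease}
(Per-iteration progress and drift) Suppose Assumption~\ref{ass} holds, $\lam\Lambda\le1/2$, and $\eta_k\le1/168$ for all $k<K$. Then $\Phi_0\le3$, and $u^k>0$ and $\|x^k\|_1\le19$ for all $k\le K$. For $k<K$ we have $\|r^{k+1}\|_2\le\|r^k\|_2$ and
\begin{equation}\label{onestep}
\Phi_{k+1}\le\Phi_k-\tfrac12\tau_k\|r^k\|_2^2,\qquad (w^{k+1}-w^k)^\T x^*\le42\,\eta_k\tau_k\|r^k\|_2^2 .
\end{equation}
\end{lemma}

The error made by a step is therefore at most a constant times its stepsize times its progress. This suggests taking short steps while $\Phi_k$ is large, and lengthening them as $\Phi_k$ falls.

\subsection{Connections to the Sinkhorn algorithm}

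For problem \eqref{ot}, write $X=U\circ U$. The loss $f$ is a sum of $2d$ terms, one for each constraint. A gradient step on the term of row $i$ alone multiplies that row of $U$ by $1-2\eta(\rho_i-1)$. Any sequence of such steps with nonzero multipliers preserves the form
\begin{equation}\label{scaling}
X_{ij}=\exp(\alpha_i+\beta_j-C_{ij}/\lam),
\end{equation}
so the cost does not drift at all. Exact line search makes $\rho_i$ equal to one. Hence the Sinkhorn algorithm is precisely incremental GD on the DLN with exact line search. Its stepsize tends to $1/4$ as $\rho_i\to1$.

At $\rho_i=1$ the Hessian of this term has largest eigenvalue $4$, so the edge of stability \cite{cohen} is $\eta=1/2$. Algorithm~\ref{alg2} uses that stepsize, and shortens it only when a row or column has too much mass.

\begin{algorithm}[h!]
\caption{Incremental gradient descent for problem \eqref{ot}}\label{alg2}
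\begin{itemize}
\item Choose $\lam>0$ and set $U^0=\exp(-C/(2\lam))$.
\item For $k=0,\dots,2N-1$, compute $\rho,\sigma$ from $X^k=U^k\circ U^k$ and make one \emph{sweep}:
\[
U^{k+1}_{ij}=U^k_{ij}\Big(1-\frac{\rho_i-1}{\max\{1,\rho_i\}}\Big)~~(k\text{ even}),\qquad
U^{k+1}_{ij}=U^k_{ij}\Big(1-\frac{\sigma_j-1}{\max\{1,\sigma_j\}}\Big)~~(k\text{ odd}).
\]
\item Return $\bar X^N:=\frac1N\sum_{k=N}^{2N-1}X^k$.
\end{itemize}
\end{algorithm}

A sweep costs $O(d^2)$ operations, as does an iteration of Algorithm~\ref{alg1}. The average is used only for the output. Each step replaces the ratio $\rho$ of its row or column by
\begin{equation}\label{map}
\rho^+=\rho(2-\rho)^2\quad(\rho\le1),\qquad\rho^+=1/\rho\quad(\rho\ge1).
\end{equation}

\section{Complexity guarantees}

\subsection{Upper bounds for gradient descent}

Let $t_k:=\sum_{j<k}\tau_j$.

\begin{theorem}\label{thm:upper}
(Iteration complexity) Suppose Assumption~\ref{ass} holds. Let $\ep\in(0,1/2]$ and $\lam=\ep/\Lambda$. Run Algorithm~\ref{alg1} with stepsizes satisfying
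\begin{equation}\label{rule}
\eta_k\le\frac{\ep}{336}\Big(1+\frac{t_k}{R^2}\Big),
\end{equation}
until the first index $K$ with $t_K\ge R^2/\ep$. Then $x^K$ is a $250\ep$-solution. In particular:

(1) The constant stepsize $\eta_k=\ep/336$ gives $K=\lceil84R^2\Lambda\ep^{-3}\rceil$.

(2) The geometric warm-up $\eta_k=\frac{\ep}{336}\big(1+\frac{\ep^2}{84R^2\Lambda}\big)^k$ gives $K=O\big(R^2\Lambda\ep^{-2}\log(1/\ep)\big)$.
\end{theorem}

Both schedules are fixed in advance, and the guarantee concerns the last iterate. For optimal transport, the warm-up takes $\widetilde O(d^2\ep^{-2})$ operations, which matches the bound for the Sinkhorn algorithm. Lemma~\ref{lem:decrease} also gives an explicit error bound for the limit point studied in \cite[Theorem 3.5]{wgm}.

\begin{corollary}\label{cor:limit}
(Limit point) Suppose Assumption~\ref{ass} holds, $\lam\Lambda\le1/2$, and $\eta_k=\eta\le1/168$. Then $x^k$ converges to a feasible point $x^\infty$, and $c^\T x^\infty\le\OPT+252\eta+19\lam\Lambda$.
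\end{corollary}

\subsection{Lower bounds for gradient descent}

Let $\Dt:=100\ep$, and consider two instances of \eqref{ot} with $d=2$:
\begin{align*}
&\text{(P1)}&&C=\begin{bmatrix}1&\frac32+\Dt\\[2pt] \frac32+\Dt&2\end{bmatrix},&&p=q=(\tfrac12,\tfrac12);\\
&\text{(P2)}&&C=\begin{bmatrix}2&\frac32\\[2pt] \frac32&2\end{bmatrix},&&p=q=(\tfrac12-\Dt,\tfrac12+\Dt).
\end{align*}
We say that a run \emph{solves} an instance in $K$ iterations (or sweeps) if some convex combination of $X^0,\dots,X^K$ is an $\ep$-plan. This allows every stopping rule and every averaging rule.

\begin{theorem}\label{thm:lower}
(Optimality of the exponents) Let $\ep$ be smaller than a universal constant. Run Algorithm~\ref{alg1} with any $\lam>0$ and any positive stepsizes that keep the iterates positive.

(1) If the run solves (P1) in $K$ iterations, then $\lam=O(\ep)$ and $K=\Omega(\lam^{-1}\ep^{-1})=\Omega(\ep^{-2})$. If the stepsize is a constant $\eta$, then also $\eta=O(\ep)$.

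(2) If the same $\lam$ and the same nonincreasing stepsizes solve both (P1) and (P2) in $K$ iterations, then $K=\Omega(\lam^{-1}\ep^{-2})=\Omega(\ep^{-3})$.
\end{theorem}

The source of the barrier is simple. On a symmetric instance, GD multiplies $U_{12}$ by the arithmetic mean of the multipliers of $U_{11}$ and $U_{22}$. Preserving the cost would require their geometric mean. Every step therefore errs in the same direction, and the errors cannot cancel.

Part (1) shows that the linear dependence on $\eta$ and on $\lam$ in Corollary~\ref{cor:limit} is necessary. Dividing the constraints by $3$ only rescales the stepsizes, so both instances also fall under Assumption~\ref{ass}(1), with $R=9$. Finally, GD acts separately on the blocks of a direct sum. Part (2) thus holds for a single LP with eight variables, even if the schedule is tuned to that LP.

\subsection{Acceleration by incremental steps}

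Let $X^\lam$ be the minimizer of $J$ over the feasible set of \eqref{ot}. It has the form \eqref{scaling} \cite{cuturi}. For $X$ of that form, $\lam\KL(X^\lam,X)$ is the suboptimality of $(\alpha,\beta)$ in the dual of the regularized problem.

\begin{theorem}\label{thm:fast}
(Accelerated rate) Consider problem \eqref{ot} with $\lam\Lambda\le1/2$, and let $N$ be a power of two with $2\le N\le e^{2/\lam}$. Then Algorithm~\ref{alg2} satisfies
\begin{equation}\label{fastrate}
\lam\KL(X^\lam,X^N)+\res(\bar X^N)+|J(\bar X^N)-J(X^\lam)|=O\Big(\frac1{\lam^2N^2}\Big).
\end{equation}
In particular, for $\ep\in(0,1/2]$ and $\lam=\ep/\Lambda$, it returns an $O(\ep)$-plan after $O(\Lambda\ep^{-3/2})$ sweeps.
\end{theorem}

The proof uses two properties of \eqref{map}. A relative residual $\delta=\rho-1$ is sent to $-\delta+O(\delta^2)$, so consecutive residuals nearly cancel in the average. At the same time, the step lowers the divergence by an amount of order $|\delta|^3$. An averaged residual of size $\ep$ then forces a decrease of order $\ep^{3/2}$ per sweep. For the Sinkhorn algorithm the decrease is only of order $\ep^2$.

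Call a step on one constraint \emph{safe} if it increases neither the loss of that constraint nor the divergence $\KL(X^\lam,\cdot)$. The steps of the Sinkhorn algorithm and of Algorithm~\ref{alg2} are safe.

\begin{theorem}\label{thm:tight}
(Separation and tightness) Let $\ep$ be smaller than a universal constant.

(1) For every $\lam>0$, the Sinkhorn algorithm needs $\Omega(\ep^{-2})$ sweeps to solve both (P1) and (P2).

(2) For $\lam\le\Dt$, Algorithm~\ref{alg2} needs $\Omega(\lam^{-1}\ep^{-1/2})=\Omega(\ep^{-3/2})$ sweeps to solve (P2). The same bound holds for every sequence of sweeps with safe steps that starts from the first Sinkhorn iterate.
\end{theorem}

\begin{remark}
(Scope) The lower bounds concern the initialization of \cite{wgm} and the stated classes of steps. They do not cover momentum or weights that change sign, and we do not show that the factor $R^2$ is optimal. The speedup in Theorem~\ref{thm:fast} uses the structure of the transport constraints. It cannot hold for all LPs, because the $\ep^{-2}$ barrier already occurs with a single constraint (Remark~\ref{rem:one}).
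\end{remark}

\appendix

\section{Notations in the proofs}

Scalar functions act on vectors and matrices entrywise, and $0\log0=0$. The diagonal matrix with diagonal $x$ is $D(x)$. For a nonnegative matrix, $\|X\|_1$ is the sum of its entries. Let $E(\rho):=\rho-1-\log\rho$. If row $i$ of $X$ is rescaled so that its ratio changes from $\rho$ to $\rho^+$, then for every feasible plan $Z$,
\begin{equation}\label{drop}
\KL(Z,X)-\KL(Z,X^+)=p_i\big(E(\rho)-E(\rho^+)\big).
\end{equation}
The same holds for columns, with $q_j$ in place of $p_i$. When $\lam\Lambda\le1/2$, we have $\|x^0\|_1\le ne^{-1/\lam}\le1$. For problem \eqref{ot}, all initial ratios are then at most $de^{-1/\lam}/\mu\le1$.

\section{Proof of Lemma~\ref{lem:decrease}}\label{app:decrease}

Call $x\ge0$ \emph{regular} if $\|A^\T(Ax-b)\|_\infty\le21$ and $AD(x)A^\T\preceq21I$. In case (1) of Assumption~\ref{ass}, every $x\ge0$ with $\|x\|_1\le19$ is regular, because $\|b\|_2\le\|x^*\|_1\le2$. In case (2), every $X\ge0$ whose ratios $\rho_i,\sigma_j$ are at most $4$ is regular, because
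\[
\sum_{i,j}X_{ij}\Big(\frac{v_i}{\sqrt{p_i}}+\frac{v'_j}{\sqrt{q_j}}\Big)^2\le2\sum_i\rho_iv_i^2+2\sum_j\sigma_j(v'_j)^2 .
\]
So $x^0$ and $x^*$ are regular. Also $\Phi_0=\lam\Psi(x^*)+\OPT+\lam\|x^0\|_1\le3$.

Suppose $x^k$ is regular, and let $z$ be regular and feasible. We drop the index $k$. We have $\|h\|_\infty\le1/4$, so the next iterate is positive. Since $x^{k+1}-x=-x\circ(2-h)\circ h$,
\[
r^{k+1}=\big(I-2\eta AD(x\circ(2-h))A^\T\big)r .
\]
The subtracted matrix lies between $0$ and $I$, so $\|r^{k+1}\|_2\le\|r\|_2$. For $|s|\le1/4$ we have $0\le-s-\log(1-s)\le s^2$. By regularity, $z^\T(h\circ h)$ and $x^\T(h\circ h)$ are at most $84\eta^2\|r\|_2^2$. Hence
\begin{align}
\KL(z,x^{k+1})-\KL(z,x)&=-2z^\T\log(1_n-h)-2x^\T h+x^\T(h\circ h)\nonumber\\
&\le2(z-x)^\T h+(2z+x)^\T(h\circ h)\nonumber\\
&\le(-4\eta+252\eta^2)\|r\|_2^2\le-2\eta\|r\|_2^2,\label{fejer}
\end{align}
and $(w^{k+1}-w^k)^\T z\le168\lam\eta^2\|r\|_2^2=42\eta\tau\|r\|_2^2$. Taking $z=x^*$ gives \eqref{onestep}.

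It remains to show that regularity persists. Suppose $x^0,\dots,x^{k-1}$ are regular. Summing \eqref{onestep} gives $\sum_{j<k}\tau_j\|r^j\|_2^2\le6$ and $(w^k)^\T x^*\le3/2$. As in the proof of \cite[Lemma G.4]{wgm}, monotonicity of the residual gives
\[
|(y^k)^\T r^k|\le\sum_{j<k}\tau_j\|r^j\|_2\|r^k\|_2\le6 .
\]
By \eqref{gap}, $\|x^k\|_1\le c^\T x^k\le\frac{19}2+\frac12\max\{1,\|x^k\|_1\}$. Therefore $\|x^k\|_1\le19$, which settles case (1).

In case (2), we check by induction that all ratios stay at most $4$. If $\rho_i\ge2$, then $h_{ij}\ge0$ for all $j$, so row $i$ does not grow. If $\rho_i<2$, the row grows by a factor of at most $(5/4)^2<2$. The same argument applies to columns. \qed

\section{Proof of Theorem~\ref{thm:upper}}

For $k<K$, rule \eqref{rule} gives $\eta_k\le(\ep+1)/336\le1/168$, so Lemma~\ref{lem:decrease} applies. Also $\tau_k\le1\le R^2$, and hence $t_K\le2R^2/\ep$. Define
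\[
\theta_k:=1+\frac{t_k}{R^2},\qquad S:=\sum_{k<K}\theta_k\tau_k\|r^k\|_2^2,\qquad\nu:=(w^K)^\T x^*+19\ep .
\]
By \eqref{onestep} and \eqref{rule},
\begin{equation}\label{nu}
\nu\le\ep\,(S/8+19).
\end{equation}
Dual feasibility gives $c^\T x^k-\OPT\ge(y^*)^\T r^k$. Since $w^k$ is nondecreasing, \eqref{gap} implies
\begin{equation}\label{dualgap}
\Phi_k\le(y^k-y^*)^\T r^k+\nu\qquad(k\le K).
\end{equation}

We use a potential of the kind that is classical for gradient methods \cite{bansal}:
\[
V_k:=R^2\theta_k\Phi_k+\tfrac12\|y^k-y^*\|_2^2 .
\]
By \eqref{onestep} and \eqref{dualgap},
\begin{align*}
V_{k+1}-V_k&=(R^2\theta_k+\tau_k)(\Phi_{k+1}-\Phi_k)+\tau_k\Phi_k-\tau_k(y^k-y^*)^\T r^k+\tfrac12\tau_k^2\|r^k\|_2^2\\
&\le-\tfrac12R^2\theta_k\tau_k\|r^k\|_2^2+\tau_k\nu .
\end{align*}
We sum over $k<K$ and use $V_0\le\frac72R^2$ and \eqref{nu}. This gives
\[
V_K+\tfrac12R^2S\le\tfrac72R^2+2R^2(S/8+19),\qquad\text{so}\qquad V_K+\tfrac14R^2S\le42R^2 .
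\]
Consequently $S\le168$, $\nu\le40\ep$ and $\|y^K\|_2\le11R$.

Next, $t_{k+1}^2-t_k^2=\tau_k(2t_k+\tau_k)\le2R^2\theta_k\tau_k$. The residual is nonincreasing, so $S\ge\|r^K\|_2^2\,t_K^2/(2R^2)$. As $t_K\ge R^2/\ep$, we get $R\|r^K\|_2\le\sqrt{336}\,\ep\le19\ep$. By \eqref{gap},
\[
c^\T x^K-\OPT\le\|y^K\|_2\|r^K\|_2+\nu\le209\ep+40\ep\le250\ep .
\]

Finally, let $\gamma:=\ep^2/(84R^2\Lambda)$. For schedule (1), $t_k=k\gamma R^2$. For schedule (2), induction gives $\theta_k=(1+\gamma)^k$, so \eqref{rule} holds with equality. The two iteration counts follow. \qed

\section{Proof of Corollary~\ref{cor:limit}}

By Lemma~\ref{lem:decrease}, the iterates are bounded and $\sum_k\tau_k\|r^k\|_2^2\le6$. Let $z$ be a cluster point. It is feasible, and it is regular in the sense of Appendix~\ref{app:decrease}. By \eqref{fejer}, $\KL(z,x^k)$ is nonincreasing, and it tends to zero along a subsequence. Hence $x^k\to z$. For $j\le k$,
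\[
|(y^k)^\T r^k|\le\|y^j\|_2\|r^k\|_2+\sum_{i\ge j}\tau_i\|r^i\|_2^2 .
\]
Letting $k\to\infty$ and then $j\to\infty$ shows that $(y^k)^\T r^k\to0$. Moreover $(w^k)^\T x^*\le252\eta$ by \eqref{onestep}. The claim now follows from \eqref{gap}. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first record what an $\ep$-plan must look like. In (P1), $\OPT=3/2$ and
\[
\langle C,X\rangle=\tfrac12(X_{1\cdot}+X_{\cdot1})+(X_{2\cdot}+X_{\cdot2})+\Dt(X_{12}+X_{21})\ge\tfrac32-\res(X)+\Dt(X_{12}+X_{21}).
\]
In (P2), $X_{22}-X_{11}=X_{2\cdot}-X_{\cdot1}\ge2\Dt-\res(X)$. Thus $\ep$-plans satisfy
\begin{align}
X_{12}+X_{21}\le0.02\quad\text{and}\quad X_{22}&\ge0.47&&\text{in (P1)},\label{need1}\\
X_{12}\le1\quad\text{and}\quad X_{22}&>\Dt&&\text{in (P2)}.\label{need2}
\end{align}

Let $T:=1/(2\lam)$ and $a_k:=4\eta_k$. In both instances $U^k$ is symmetric, $U^0_{ij}=e^{-C_{ij}T}$, and $U^{k+1}_{ij}=m^k_{ij}U^k_{ij}$, where
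\[
m^k_{ii}=1+a_k(1-\rho^k_i)>0,\qquad m^k_{12}=\tfrac12(m^k_{11}+m^k_{22}).
\]

\subsection{Arbitrary stepsizes}

For the run on (P1), define
\[
\xi_k:=\tfrac12\log(m^k_{22}/m^k_{11}),\qquad S_k:=\sum_{j<k}\xi_j,\qquad B_k:=\sum_{j<k}\log\cosh\xi_j .
\]
The sequence $B_k$ is nonnegative and nondecreasing. Since $m_{12}=\sqrt{m_{11}m_{22}}\cosh\xi$,
\begin{equation}\label{ratios}
\log\frac{U^k_{22}}{U^k_{11}}=2S_k-T,\qquad\log\frac{U^k_{22}}{U^k_{12}}=\Dt T-\Big(\frac T2-S_k\Big)-B_k .
\end{equation}
By Lemma~\ref{lem:cosh},
\begin{equation}\label{cosh}
B_k\ge\gamma S_k-k\gamma^2\qquad\text{for all }\gamma\in[0,1].
\end{equation}

By \eqref{need1} and symmetry, some iterate has $X_{22}>36X_{12}$. Initially $U_{22}<U_{12}$. Let $\ell+1\le K$ be the first index at which $U_{22}/U_{12}>6$. One step multiplies this ratio by less than $2$, so $U^\ell_{22}/U^\ell_{12}>3$. The ratio increases at step $\ell$, so $m^\ell_{22}>m^\ell_{11}$. This means $\rho^\ell_2<\rho^\ell_1$, that is, $U^\ell_{22}<U^\ell_{11}$. Now \eqref{ratios} gives $S_\ell<T/2$ and $\Dt T>1+(T/2-S_\ell)+B_\ell$. Hence
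\begin{equation}\label{three}
T>1/\Dt,\qquad B_\ell<\Dt T,\qquad S_\ell>0.4\,T .
\end{equation}
The first inequality says that $\lam<\Dt/2$. Taking $\gamma=5\Dt$ in \eqref{cosh} gives $\Dt T>2\Dt T-25\ell\Dt^2$. Therefore
\[
K>\ell>\frac{T}{25\Dt}.
\]
This proves part (1), except for the claim about constant stepsizes, which follows from \eqref{small} below.

\subsection{Nonincreasing stepsizes}

By \eqref{three}, $T$ is large when $\ep$ is small. Let $G_k:=\sum_{j<k}\log(1+a_j)$. Let $k_0$ be the first index $k$ such that $G_k>1.3T$ or $k=\lfloor T/(400\Dt)\rfloor$, and put $G:=G_{k_0}$. Then $k_0<\ell$ and $k_0\le T^2$. Since $B_{k_0}<\Dt T$, taking $\gamma=20\Dt$ in \eqref{cosh} gives $S_{k_0}\le T/10$.

Every multiplier at step $j$ is at most $1+a_j$. For $j<k_0$, each entry of $X^j$ with cost at least $3/2$ is therefore at most $e^{2G_j-3T}\le e^{-0.4T}$. So the ratio $\rho_2^j$ in (P1), and both ratios in (P2), are at most $6e^{-0.4T}$. We have $m_{ii}\ge(1+a)(1-\rho_i)$ and $(1-6e^{-0.4T})^{k_0}\ge1/2$. Using \eqref{ratios}, we obtain
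\begin{align}
&\text{in (P1):}&&U^{k_0}_{11}=U^{k_0}_{22}\,e^{T-2S_{k_0}}\ge\tfrac12e^{G-1.2T};\label{p1state}\\
&\text{in (P2):}&&X^k_{ii}\le4e^{-T}X^k_{12}\quad(k\le k_0),\qquad\rho^{k_0}_i\le6e^{2G-3T}.\label{p2state}
\end{align}
Let $\bar\rho:=\max\{4,6e^{2G-3T}\}$. We claim that
\begin{equation}\label{small}
a_k\bar\rho=O(\Dt)\qquad\text{for all }k\ge k_0 .
\end{equation}
It suffices to treat $k=k_0$, and we use only the run on (P1).

\smallskip\noindent
{\bf (Case 1)} $G\le1.3T$. Then $\bar\rho=4$ and $k_0=\lfloor T/(400\Dt)\rfloor$. Monotonicity of the stepsizes gives $\log(1+a_{k_0})\le G/k_0=O(\Dt)$.

\smallskip\noindent
{\bf (Case 2)} $G>1.3T$. By \eqref{p1state}, the run on (P1) has $\rho_1^{k_0}\ge\frac12e^{2G-2.4T}\ge2$. Positivity of $m^{k_0}_{11}$ gives $a_{k_0}\le2/\rho_1^{k_0}\le4e^{2.4T-2G}$. Hence $a_{k_0}\bar\rho\le\max\{16e^{-0.2T},24e^{-0.6T}\}$, which is $O(\Dt)$ because $T>1/\Dt$.

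\smallskip
We now follow the run on (P2) from time $k_0$. A row with $\rho_i\ge2$ does not grow, and any row grows by a factor of at most $(1+a_k)^2\le2$. So both ratios stay at most $\bar\rho$, and by \eqref{small} all multipliers are at least $1/2$. Suppose that
\begin{equation}\label{stuck}
X^k_{11},\,X^k_{22}\le\Dt X^k_{12}.
\end{equation}
Then $\rho_1^k/\rho_2^k=1+O(\Dt)$, and so
\[
|m^k_{ii}-m^k_{12}|=\tfrac12a_k|\rho^k_1-\rho^k_2|=O(a_k\bar\rho\Dt)=O(\Dt^2).
\]
While \eqref{stuck} holds, each step thus changes $\log(X_{ii}/X_{12})$ by $O(\Dt^2)$. By \eqref{p2state}, condition \eqref{stuck} holds up to time $k_0$. It can fail only after one of these logarithms has risen by $T-\log(4/\Dt)\ge T/2$, which takes $\Omega(T/\Dt^2)$ steps. By \eqref{need2}, no convex combination of matrices satisfying \eqref{stuck} is an $\ep$-plan. This proves part (2). \qed

\begin{remark}\label{rem:one}
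(A single constraint) Consider minimizing $(1+\Dt)x_1+2x_2$ subject to $x_1/2+x_2=1/2$ and $x\ge0$, with $R=2$. An $\ep$-solution has $x_1\le0.02$ and $0.48\le x_2\le1$. The two multipliers satisfy $m_1=(1+m_2)/2$. Define $S_k$ and $B_k$ from $\xi_k=\frac12\log m_2^k$. Then $\log u_2^k=2(S_k-T)$ and $\log(u_2^k/u_1^k)=\Dt T-(T-S_k)-B_k$. If $x^\ell$ is an $\ep$-solution, then \eqref{three} follows, and again $\ell=\Omega(\ep^{-2})$.
\end{remark}

\section{Proof of Theorem~\ref{thm:fast}}

Write $X^k$ in the form \eqref{scaling} with $\alpha^0=\beta^0=0$, where row sweeps change $\alpha$ and column sweeps change $\beta$. In this appendix, let $J^*:=J(X^\lam)$ and
\begin{equation}\label{phi}
\Phi_k:=\lam\KL(X^\lam,X^k)=J^*+\lam\|X^k\|_1-\lam(p^\T\alpha^k+q^\T\beta^k).
\end{equation}
By Lemma~\ref{lem:entropy}, $J^*\in[1/2,2]$, so $\Phi_0\le3$. For a row sweep let $Q_k:=\sum_ip_i(\rho_i^k-1)^2$, and for a column sweep let $Q_k:=\sum_jq_j(\sigma_j^k-1)^2$.

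\subsection{Decrease and boundedness}

All ratios are initially at most $1$. By Lemma~\ref{lem:map}(1), a sweep leaves its own ratios at most $32/27$, and multiplies the other ratios by at most $4$. So all ratios stay below $5$, and $\|X^k\|_1\le2$. By \eqref{drop}, Lemma~\ref{lem:map}(3) and Jensen's inequality,
\begin{equation}\label{cubic}
\Phi_k-\Phi_{k+1}\ge\frac{\lam}{75}\,Q_k^{3/2}.
\end{equation}

Define the centered potentials $\tilde\alpha:=\alpha-(p^\T\alpha)1_d$ and $\tilde\beta:=\beta+(p^\T\alpha)1_d$. They give the same matrix in \eqref{scaling}. We claim that there is $B=O(1/\lam)$ with
\begin{equation}\label{bounded}
\|\tilde\alpha^k\|_\infty,\ \|\tilde\beta^k\|_\infty\le B\qquad(k\le2N).
\end{equation}
Any two costs differ by at most $1$. So for any two rows $i$ and $l$,
\begin{equation}\label{rows}
e^{\alpha_l-\alpha_i}\rho_i\le e^{1/\lam}X_{l\cdot}/p_i\le2e^{1/\lam}/\mu .
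\end{equation}
By Lemma~\ref{lem:map}(1), a row sweep multiplies $e^{\alpha_l-\alpha_i}$ by at most $1+20\rho_i$. By \eqref{rows}, it therefore adds at most $40e^{1/\lam}/\mu$ to this quantity. Hence, for $k\le2N$,
\[
\max_i\alpha^k_i-\min_i\alpha^k_i\le1/\lam+\log(41N/\mu)=O(1/\lam),
\]
where we used $N\le e^{2/\lam}$ and $\log(1/\mu)\le\Lambda\le1/\lam$. The same holds for $\beta^k$. Moreover $p^\T\tilde\alpha^k=0$, and $|q^\T\tilde\beta^k|\le3/\lam$ by \eqref{phi} and $0\le\Phi_k\le3$. This proves \eqref{bounded}.

The centered potentials of $X^\lam$ are also $O(1/\lam)$, by \eqref{rows} with $\rho_i=1$, its analogue for columns, and \eqref{phi} with zero on the left. The gradient of $J$ at $X^\lam$ has entries $\lam(\tilde\alpha_i+\tilde\beta_j)$. By convexity,
\begin{equation}\label{below}
J(X)\ge J^*-O(\res(X))\qquad\text{for all }X\ge0 .
\end{equation}

\subsection{Cancellation over a window}

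Let $P^k:=X^k1_d-p$ and $P'^k:=(X^k)^\T1_d-q$. These two vectors have the same sum. The first equality in \eqref{identity} holds for any positive point, and here it gives
\begin{equation}\label{virial}
\Phi_k+J(X^k)-J^*=\lam\big((\tilde\alpha^k)^\T P^k+(\tilde\beta^k)^\T P'^k\big).
\end{equation}

Consider a row sweep $k$, and let $v:=\alpha^{k+1}-\alpha^k$. By Lemma~\ref{lem:map}(2),
\begin{equation}\label{pair1}
\|P^k+P^{k+1}\|_1\le2Q_k .
\end{equation}
The same lemma gives $\sum_ip_i(v_i-p^\T v)^2\le4Q_k$ and $\sum_i(P_i^{k+1})^2/p_i\le Q_k$. By \eqref{bounded} and the Cauchy--Schwarz inequality,
\begin{align}
(\tilde\alpha^k)^\T P^k+(\tilde\alpha^{k+1})^\T P^{k+1}&=(\tilde\alpha^k)^\T(P^k+P^{k+1})+\big(v-(p^\T v)1_d\big)^\T P^{k+1}\nonumber\\
&\le(2B+2)Q_k .\label{pair2}
\end{align}
In a column sweep, $\tilde\beta^{k+1}-\tilde\beta^k=\beta^{k+1}-\beta^k$. So the bounds \eqref{pair1} and \eqref{pair2} also hold for column sweeps, with $(\tilde\beta,P')$ in place of $(\tilde\alpha,P)$.

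Fix an even $M\le N$, and consider the indices $M,\dots,2M-1$. We group the row terms into pairs $(k,k+1)$ with $k$ even, and the column terms into pairs with $k$ odd. Only the column terms at $k=M$ and $k=2M-1$ are left over. To bound them, note that $E(\sigma)\ge(\sigma-1)^2/10$ on $(0,5]$. By the log-sum inequality, for $k\ge M$,
\[
\|P'^k\|_1^2\le\sum_jq_j(\sigma^k_j-1)^2\le10\sum_jq_jE(\sigma^k_j)\le10\,\KL(X^\lam,X^k)\le10\,\Phi_M/\lam .
\]
For the paired terms, \eqref{cubic} and Jensen's inequality give
\[
\frac1M\sum_{k=M}^{2M-1}Q_k\le\Big(\frac{75\,\Phi_M}{\lam M}\Big)^{2/3}.
\]
Let
\[
H_M:=\Big(\frac{\Phi_M}{\lam M}\Big)^{2/3}+\frac1M\Big(\frac{\Phi_M}{\lam}\Big)^{1/2}.
\]
Summing \eqref{pair1} gives $\res(\bar X^M)=O(H_M)$. Next we average \eqref{virial} over the window. Using \eqref{pair2}, $\lam B=O(1)$, the convexity of $J$ and the monotonicity of $\Phi_k$, we get
\[
\Phi_{2M}+J(\bar X^M)-J^*\le O(H_M).
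\]
Together with \eqref{below} and $\Phi_{2M}\ge0$, this shows that for a universal constant $\kappa$,
\begin{equation}\label{recursion}
\Phi_{2M}+\res(\bar X^M)+|J(\bar X^M)-J^*|\le\kappa H_M .
\end{equation}

\subsection{Completing the proof of Theorem~\ref{thm:fast}}

Choose a universal constant $\Gamma\ge12$ with $\kappa(\Gamma^{2/3}+\Gamma^{1/2})\le\Gamma/4$. We show that $\Phi_M\le\Gamma(\lam M)^{-2}$ for $M=2,4,\dots,N$. For $M=2$ this follows from $\Phi_2\le3$ and $\lam\le1$. If it holds for $M$, then
\[
\kappa H_M\le\frac{\kappa(\Gamma^{2/3}+\Gamma^{1/2})}{(\lam M)^2}\le\frac{\Gamma}{(2\lam M)^2}.
\]
By \eqref{recursion} it then holds for $2M$. The bound on $\Phi_N$ and \eqref{recursion} with $M=N$ give \eqref{fastrate}.

For the last claim, let $N$ be the smallest power of two with $N\ge\Lambda\ep^{-3/2}$. Then $N\le2\lam^{-2}\le e^{2/\lam}$ and $(\lam N)^{-2}\le\ep$. By Lemma~\ref{lem:entropy}, $J^*\le\OPT$ and $\langle C,\bar X^N\rangle\le J(\bar X^N)+2\ep$. So $\bar X^N$ is an $O(\ep)$-plan. \qed

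\section{Proof of Theorem~\ref{thm:tight}}

First let $\lam>\Dt$, and run the Sinkhorn algorithm on (P1). Every iterate satisfies
\[
\frac{X_{11}X_{22}}{X_{12}X_{21}}=e^{2\Dt/\lam}<e^2 .
\]
After a sweep, either both rows or both columns sum to $1/2$. In one of them the diagonal entry is less than $e$ times the other entry, so $X_{12}+X_{21}\ge1/8$. Thus $X_{22}\le4(X_{12}+X_{21})$ for every iterate after the first sweep, and this also holds for $X^0$. By \eqref{need1}, (P1) is never solved.

From now on let $\lam\le\Dt$, put $T:=1/(2\lam)$, and consider (P2). Each run in the theorem reaches an iterate $X^{k_0}$ with
\begin{equation}\label{start}
X_{12},X_{21}=\Theta(1),\qquad X_{11},X_{22}=\Theta(e^{-T}),
\end{equation}
and has $X_{22}=O(e^{-T})$ until then. The first Sinkhorn iterate has this form. For Algorithm~\ref{alg2}, let $k_0$ be the first index with $\|X^k\|_1\ge1/6$. Before that, all ratios are at most $3\|X^k\|_1\le1/2$. Each entry is then multiplied by a factor between $4(1-3\|X^k\|_1)\ge2$ and $4$. The masses grow geometrically, so $\sum_{k<k_0}\|X^k\|_1=O(1)$. Hence all four entries grow by the same factor up to a constant, and \eqref{start} follows.

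The plan $Z$ with $Z_{11}=0$, $Z_{12}=Z_{21}=\frac12-\Dt$ and $Z_{22}=2\Dt$ is feasible. By \eqref{start} and $\Dt T\ge1/2$, we have $\KL(Z,X^{k_0})=O(\Dt T)$. By \eqref{drop}, safe steps do not increase $\KL(Z,\cdot)$. By \eqref{need2}, the run cannot solve (P2) until $\log X_{22}$ has risen by
\[
T-\log(1/\Dt)-O(1)\ge T/2 .
\]
Exactly one step in each sweep affects $X_{22}$. Suppose such a step raises $\log X_{22}$ by $v>0$, so that $\rho^+=e^v\rho$. For a Sinkhorn step, $\rho=e^{-v}$ and
\[
E(\rho)-E(\rho^+)=e^{-v}-1+v=:\phi_1(v).
\]
For a general safe step, $|\rho^+-1|\le|\rho-1|$ forces $\rho+\rho^+\le2$, and so
\[
E(\rho)-E(\rho^+)=v-(\rho+\rho^+)\tanh(v/2)\ge v-2\tanh(v/2)=:\phi_2(v).
\]
Both functions are convex on $[0,\infty)$ and vanish at zero. Hence $v\le\gamma+\gamma\,\phi_i(v)/\phi_i(\gamma)$ for every $\gamma>0$. We sum over these steps and use \eqref{drop}, noting that all marginals are at least $1/3$. A run that solves (P2) in $K$ sweeps must satisfy
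\[
\frac T2\le K\gamma+O(\Dt T)\,\frac{\gamma}{\phi_i(\gamma)}.
\]
For $\gamma\le1$ we have $\phi_1(\gamma)\ge\gamma^2/3$ and $\phi_2(\gamma)\ge\gamma^3/16$. For the Sinkhorn algorithm, take $\gamma$ to be a large constant times $\Dt$. This gives $K=\Omega(T/\Dt)=\Omega(\ep^{-2})$. For general safe steps, take $\gamma$ to be a large constant times $\sqrt\Dt$. This gives $K=\Omega(T/\sqrt\Dt)$. \qed

\section{Technical results}

\begin{lemma}\label{lem:map}
Let $\rho\in(0,5]$ and $\delta=\rho-1$. Let $\rho^+$ be given by \eqref{map}, and let $v=\log(\rho^+/\rho)$. Then:

(1) $\rho^+\le32/27$, \ $e^v\le4$, \ and \ $4e^{-v}\le1+20\rho$;

(2) $|v|\le2|\delta|$, \ $|\rho^+-1|\le|\delta|$, \ and \ $|\rho+\rho^+-2|\le2\delta^2$;

(3) $E(\rho)-E(\rho^+)\ge|\delta|^3/75$.
\end{lemma}

\begin{proof}
Let $\rho=1-s$ with $s\in[0,1)$. Then $v=2\log(1+s)$ and $\rho^+=1+s-s^2-s^3$, which is largest at $s=1/3$. By convexity, $4/(2-\rho)^2\le1+3\rho$. Parts (1) and (2) follow. Since $\log(1+s)\ge s-s^2/2$,
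\[
E(\rho)-E(\rho^+)=2\log(1+s)-2s+s^2+s^3\ge s^3 .
\]
Now let $\rho\in[1,5]$. Then $v=-2\log\rho$ and $\rho+\rho^+-2=\delta^2/\rho$, which give (1) and (2). The function $E(\rho)-E(1/\rho)=\rho-1/\rho-2\log\rho$ vanishes at $1$, and its derivative is $\delta^2/\rho^2\ge\delta^2/25$. This gives (3).
\end{proof}

\begin{lemma}\label{lem:entropy}
For $x\in\R^n_+$ we have $-\Psi(x)\le\log(en)\max\{1,\|x\|_1\}$. If $\|x\|_\infty\le2$, then $\Psi(x)\le0$.
\end{lemma}

\begin{proof}
The maximum of $s-s\log(ns)$ over $s\ge0$ is $1/n$. Hence $-\Psi(x)\le\|x\|_1\log n+1$. The second claim holds because $\log2<1$.
\end{proof}

\begin{lemma}\label{lem:otdual}
Problem \eqref{ot} has a dual optimal solution of norm at most $\sqrt5$.
\end{lemma}

\begin{proof}
Take optimal potentials with $\varphi_i+\psi_j\le C_{ij}$. By optimality, $\varphi_i=\min_j(C_{ij}-\psi_j)$ and $\psi_j=\min_i(C_{ij}-\varphi_i)$. So the entries of $\varphi$ differ by at most $1$. After a shift, $\varphi\in[0,1]^d$ and $\psi\in[0,2]^d$. Take $y^*=(\sqrt p\circ\varphi,\sqrt q\circ\psi)$.
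\end{proof}

\begin{lemma}\label{lem:cosh}
For $\xi\in\R$ and $\gamma\in[0,1]$, we have $\log\cosh\xi\ge\gamma\xi-\gamma^2$.
\end{lemma}

\begin{proof}
The supremum of $\gamma\xi-\log\cosh\xi$ over $\xi$ is $\frac12[(1+\gamma)\log(1+\gamma)+(1-\gamma)\log(1-\gamma)]$. This is at most $\gamma^2$, because $\log(1+s)\le s$.
\end{proof}

\end{document}
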